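# A One-Half Guarantee for Truncated CG on Indefinite Models, and the Cost of Bilevel Barrier Steps under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region interior-point methods for bilevel optimization apply truncated conjugate gradients (CG) to barrier Hessians that may be indefinite and whose norm grows with a multiplier $\lambda\to\infty$. The Cauchy bound then deteriorates like $1/\lambda$, and Yuan's one-half theorem does not apply because it requires convexity. We prove that, in exact arithmetic and for every symmetric matrix, $S$ steps of truncated CG achieve at least half of the best $S$-step Krylov decrease for the model whose negative eigenvalues are replaced by zero. The constant is sharp.

We then determine the cost of a barrier step for problems with bounded derivatives, a smooth lower-level gap with quadratic growth, and no upper-level constraints. Near the feasible set and where the barrier gradient is bounded, $\log_\rho\lambda+O(1)$ unpreconditioned CG steps give a decrease independent of $\lambda$. Here $\rho>1$ is an explicit constant. In the worst case, every deterministic method based on Hessian-vector products needs as many products, up to an additive constant. With exact lower-level solves, the resulting barrier method reaches an $\epsilon$-stationary point in $O(\epsilon^{-2}\log(1/\epsilon))$ CG steps, and in $O(\log^3(1/\epsilon))$ steps under an upper-level Polyak–Łojasiewicz inequality. The bounds do not depend on the dimension.

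## 1 Introduction

Bilevel optimization (BLO) models learning tasks in which one optimization problem constrains another, such as hyperparameter tuning and data cleaning. We consider

$$\min_{x\in\mathcal X,\ y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad y\in\operatorname{argmin}_z f(x,z),\tag{1}$$

where $F$ is the upper-level (UL) objective, $f$ is the lower-level (LL) objective, and $\mathcal X=\{x\in\mathbb R^m:c_i(x)\ge0,\ i=1,\dots,\kappa\}$. Let $f^*(x)=\min_zf(x,z)$ and $w=(x,y)$. The LL constraint says that the *gap* $c_0(w)=f(x,y)-f^*(x)$ vanishes.

The Bilevel Trust-Region Interior-Point Method (BTRIPM) of [1] relaxes this constraint to $c_0\le\mu$. It minimizes a log-barrier function jointly in $x$ and $y$, using truncated CG for the trust-region subproblems. The cost estimate in [1] leaves the number $S$ of CG steps unspecified, and the paper closes by asking whether problem structure can reduce the CG cost. We determine how large $S$ must be, and whether separate Hessian-vector access to the two levels helps.

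### 1.1 Related Work

**Bilevel methods.** The value-function barrier is due to Liu et al. [2]. The convergence rate in [1] is measured in the outer index and assumes that the barrier problems are solved to local optimality. For strongly convex lower levels, eliminating $y$ gives $\tilde O(\epsilon^{-2})$ first-order complexity [3] and $\tilde O(\epsilon^{-3/2})$ second-order complexity [4]. For general nonconvex constraints, Hinder and Ye [5] obtain $O(\epsilon^{-3})$ gradient steps on the barrier, or $O(\epsilon^{-7/4})$ exact trust-region solves. These results do not bound the work of truncated CG on the joint barrier.

**Truncated CG.** The method of Steihaug [6] and Toint [7] always achieves the Cauchy decrease. Yuan [8] proved that it achieves half of the optimal decrease when the matrix is positive definite. No fixed fraction of the optimum is possible for indefinite matrices [9, Section 7.5]. Stronger nonconvex guarantees have been obtained by solving the Krylov subproblem exactly [10] or by regularizing and monitoring CG [11]. The closest analysis of the unmodified method is by Rebjock and Boumal [12]. They compare CG on an indefinite matrix with CG on a positive definite part near non-isolated minima, where the remaining eigenvalues and gradient components are small. Our comparison needs no smallness assumption. It uses the Gauss–Radau construction, which is classical in error estimation for positive definite systems [13].

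**Clustered spectra.** Luenberger [14] removed the ill-conditioning of penalty functions with one extra CG step per constraint. In (1) this can mean $n$ extra steps. For positive definite matrices, a logarithmic dependence on the separation between eigenvalue clusters is known [15, 16], and we borrow the product polynomials used there. Our lower bound adapts the tridiagonal matrices and resisting oracles of [17, 18].

### 1.2 Our Contributions

All results are in exact arithmetic.

- We extend Yuan's theorem to all symmetric matrices and all iteration budgets, with the same constant $1/2$. The benchmark is the model with its negative eigenvalues set to zero (Theorem 3.1).
- Under smoothness and quadratic growth of the gap, and at points where the rescaled multiplier is bounded, we prove a Cauchy-type bound for barrier steps. Without UL constraints, the Hessian norm in that bound is replaced by $O(1+\lambda\rho^{-S})$ (Theorem 3.4). The LL problem may be nonconvex and have non-isolated solutions.
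- Without UL constraints, we show that this dependence on $S$ is optimal among deterministic methods that use Hessian-vector products, even if they access every Hessian block separately (Theorem 4.1).
- In the same setting, we bound the total work of a version of BTRIPM whose radius is tied to the barrier parameters (Theorem 4.2).

**Notation.** We write $\partial$ and $\partial^2$ for gradients and Hessians, and $\|\cdot\|$ for Euclidean and spectral norms. Let $\mathcal K_k(B,b)=\operatorname{span}\{b,Bb,\dots,B^{k-1}b\}$. For symmetric $B$ and $\nu\ge0$, the matrix $B_\nu$ is obtained by replacing each eigenvalue $t$ with $\max\{t,\nu\}$. In particular, $B_0$ is the positive part of $B$. For $t>1$ let $\rho(t)=(\sqrt t+1)/(\sqrt t-1)$. Proofs are in the appendix.

## 2 The Barrier Method with Truncated CG

For $\mu,\tau>0$, the barrier function of [1] is, up to an additive constant,

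$$g(w)=F(w)-\tau\ln\Big(1-\frac{c_0(w)}\mu\Big)-\tau\sum_{i=1}^\kappa\ln c_i(x).$$

We set $g=+\infty$ where a logarithm is undefined, and take the $c_i$ to be twice continuously differentiable. With $\lambda=\lambda(w)=\tau/(\mu-c_0(w))$ and $\lambda_i=\tau/c_i(x)$,

$$\partial^2g=\partial^2F+\lambda\,\partial^2c_0+\frac{\lambda^2}\tau\partial c_0\partial c_0^T+\sum_{i=1}^\kappa\Big(\frac{\lambda_i^2}\tau\partial c_i\partial c_i^T-\lambda_i\partial^2c_i\Big).\tag{2}$$

Let $b=-\partial g(w)$, and let $B$ be a symmetric approximation of $\partial^2g(w)$. The trust-region subproblem maximizes the predicted decrease

$$D(d)=b^Td-\tfrac12d^TBd\quad\text{over }\|d\|\le\Delta.$$

Algorithm 1 is the Steihaug–Toint method with a budget of $S$ products and zero residual tolerance.

**Algorithm 1** Truncated CG

1. **Input:** $B,b,\Delta,S$. Set $s_0=0$ and $r_0=p_0=b$.
2. **For** $i=0,\dots,S-1$:
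   - If $r_i=0$, return $s_i$.
   - If $p_i^TBp_i>0$, set $\alpha_i=\|r_i\|^2/p_i^TBp_i$.
   - If $p_i^TBp_i\le0$ or $\|s_i+\alpha_ip_i\|\ge\Delta$, return the point $s_i+\xi p_i$, $\xi>0$, of norm $\Delta$.
   - Set $s_{i+1}=s_i+\alpha_ip_i$, $\ r_{i+1}=r_i-\alpha_iBp_i$ and $p_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}p_i$.
3. Return $s_S$.

For $\kappa=0$ we use the following outer loop. The constants $L$ and $\rho$ are defined in Assumption 3.3 and immediately after it.

**Algorithm 2** Barrier method with a logarithmic CG budget

1. **Input:** $w_0$ with $c_0(w_0)=0$, and $h_0,K,\Gamma>0$. Set $w=w_0$ and $h=h_0$.
2. **Repeat:**
   - Set $\mu=Kh^2$, $\ \tau=Kh$, $\ \Delta=h$ and $S=\lceil\log_\rho(1/h)\rceil+2$.
   - Compute $s$ by Algorithm 1, with $b=-\partial g(w)$ and a symmetric $B$ satisfying $\|B-\partial^2g(w)\|\le L$.
   - If $g(w+s)\le g(w)-\Gamma h^2$, set $w\leftarrow w+s$. Otherwise set $h\leftarrow h/2$.

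As in [1], the method updates $x$ and $y$ together, uses a Euclidean trust region, and solves one LL problem per iteration. It differs in that a single scale $h$ controls both barrier parameters, the radius and the acceptance test.

## 3 Theoretical Investigations

We begin with a result that does not use the bilevel structure. Define

$$D_\nu(d)=b^Td-\tfrac12d^TB_\nu d,\qquad v_\nu=\max_{\|d\|\le\Delta}D_\nu(d).$$

**Theorem 3.1.** *For every symmetric $B$, vector $b$, radius $\Delta>0$ and budget $S\ge1$, the output $s$ of Algorithm 1 has the following properties.*

1. $D(s)\ge\frac12\max\{D_0(d):d\in\mathcal K_S(B_0,b),\ \|d\|\le\Delta\}$.
2. *If the algorithm stops on the boundary or with zero residual, then $D(s)\ge\frac12v_0$.*

For $B\succ0$, part 2 is Yuan's theorem. In part 1 the Krylov space is generated by $B_0$, which the algorithm never forms. Every lower bound on the Krylov decrease of a convex subproblem therefore transfers to the indefinite case, at the price of a factor of two.

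The constant is sharp. For $B=\operatorname{diag}(0,\eta^{-2})$, $b=(1,\eta)$ and $\Delta=1$, we have $v_0\ge1$ and $D(s)\to1/2$ as $\eta\to0$. The example $B=\operatorname{diag}(0,-1)$, $b=(\eta,0)$ shows that $v_0$ cannot be replaced by the true optimum.

If $B$ has least eigenvalue $-a<0$, the true optimum is at most $v_0+a\Delta^2/2$. A suitably signed eigenvector step gains at least $a\Delta^2/2$. So in the setting of part 2, the better of that step and $s$ achieves a third of the true optimum.

**Corollary 3.2.** *Let $i\ge1$ and $j,r\ge0$ be integers, let $0<\ell<u$, and let $\nu\ge3u\,\rho(u/\ell)^{-j}$. Suppose $B$ has at most $r$ eigenvalues in $(i^2\nu,\ell)$ and at most $r+1$ eigenvalues above $u$. If $S\ge(i+r)(j+2)$, then $D(s)\ge\frac12v_\nu$.*

The corollary places no condition on the negative eigenvalues.

We now return to BLO. Let $\mathcal M=\{w:c_0(w)=0\}$, assumed nonempty and closed. Let $\delta(w)=\operatorname{dist}(w,\mathcal M)$, and fix for each $w$ a nearest point $\bar w\in\mathcal M$.

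**Assumption 3.3.** There are constants $0<\sigma<\Lambda$, $L\ge1$ and $0<r_0\le\min\{1,\sigma/L\}$ such that the following hold, where $U=\{w:\delta(w)<r_0\}$.

1. $F$ and $c_0$ are twice continuously differentiable on $U$, with $\|\partial F\|\le L$ and $\|\partial^2F\|\le L$. The Hessian $\partial^2c_0$ is $L$-Lipschitz on segments in $U$.
2. $c_0\ge\frac\sigma2\delta^2$ on $U$, and $\|\partial^2c_0\|\le\Lambda$ on $\mathcal M$.

From now on $\rho=\rho(\Lambda/\sigma)$. The conditions on $c_0$ hold for strongly convex lower levels with bounded second and third derivatives. They also hold for the nonconvex lower level in the toy example of [1], and for underdetermined least squares (Appendix E). They exclude kinks of $f^*$.

We measure stationarity at $\bar w\in\mathcal M$ by

$$\chi(\bar w)=\|\Pi\,\partial F(\bar w)\|,\qquad \Pi=\text{the orthogonal projector onto }\ker\partial^2c_0(\bar w).$$

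For a strongly convex lower level, this is the KKT residual used in [1], minimized over the multiplier. In that case it is also equivalent to the norm of the hyper-gradient.

**Theorem 3.4.** *Let Assumption 3.3 hold and let $R\ge1$. There is a constant $C=C(\sigma,\Lambda,L,R)\geq 1$ with the following property. Let $\mu,\tau,\Delta>0$, and let $w\in U$ and the symmetric matrix $B$ satisfy $g(w)<\infty$ and*

$$\lambda\,\delta(w)\le R,\qquad\Big\|\sum_{i=1}^\kappa\lambda_i\partial^2c_i\Big\|\le R,\qquad\|B-\partial^2g(w)\|\le L.$$

*Let $S\ge2(\kappa+1)$, and put $\omega_S=C\big(1+\lambda\rho^{-S/(\kappa+1)}\big)$. Then the output of Algorithm 1 satisfies the following.*

1. $D(s)\ge\frac12\max_{\|d\|\le\Delta}\{D(d)-\omega_S\|d\|^2\}$.
2. *If $\kappa=0$ and $\hat\chi=\max\{0,\chi(\bar w)-C\delta(w)\}$, then*
$$D(s)\ge\frac{\hat\chi}8\min\Big\{\Delta,\frac{\hat\chi}{6\omega_S}\Big\}.\tag{3}$$
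3. *If $0<\nu\le1$ and $S\ge C(\nu^{-1/2}+\kappa)\ln\frac{2+\lambda}\nu$, then $D(s)\ge\frac12v_\nu\ge\frac12v_0-\frac14\nu\Delta^2$.*

The theorem imposes no relation between $\mu$ and $\tau$. The quantity $\lambda\delta(w)$ is the analogue of the rescaled multiplier whose boundedness underlies the analysis in [1]. For $\kappa=0$, Lemma D.1 gives $\lambda\delta(w)\le2(L+\|\partial g(w)\|)/\sigma$. The theorem therefore applies throughout $U$ wherever the barrier gradient is bounded.

## 4 Complexity Analysis

Throughout this section $\kappa=0$. At a point of $\mathcal M$ with $\chi\le\Delta$, inequality (3) gives

$$D(s)\ge c\,\chi^2\min\{1,\rho^S/\lambda\}\tag{4}$$

for a constant $c>0$. Each CG step multiplies the guarantee by $\rho$ until the effect of the barrier has disappeared. We now show that access to the separate Hessian blocks cannot improve this rate.

A *product query* submits $(d_x,d_y)$ and receives the products of both $(d_x,0)$ and $(0,d_y)$ with each of $\partial^2F$, $\partial^2f$ and $\partial^2f^*$. Algorithms are also given $\mu,\tau,\Delta$ and the gradients of these functions at the current point. This model covers polynomial preconditioners and implicit differentiation by CG or Neumann series, with their products counted.

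**Theorem 4.1.** *Let $0<\sigma<\Lambda$, let $\mu,\tau,\Delta>0$, and let $S\ge0$ and $m=n=2S+5$. Consider a deterministic algorithm that makes at most $S$ product queries at $w=0$ and returns a step $d$. There is a problem (1) with the following properties:*

- *$F$ is linear, and $f$ is quadratic and $\sigma$-strongly convex in $y$;*
- *Assumption 3.3 holds with $L=1$, and $0\in\mathcal M$ with $0<\chi(0)\le\Delta$;*
- *with $B=\partial^2g(0)$ and $\lambda=\tau/\mu$, the returned step satisfies*
$$g(0)-g(d)\le D(d)\le C'\chi(0)^2\rho^S/\lambda,$$
*where $C'$ depends only on $\sigma$ and $\Lambda$.*

Thus, for each sufficiently small fixed $c>0$, the worst-case number of queries needed for a predicted decrease $c\chi^2$ is $\log_\rho\lambda+O(1)$ as $\lambda\to\infty$. Unpreconditioned truncated CG attains this number.

The theorem also applies to the inexpensive choice $B=\partial^2F$ suggested in [1]. On these instances $\partial^2F=0$, so that choice is covered by the case $S=0$.

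**Table 1.** Worst-case decrease of the exact quadratic model at a point of $\mathcal M$, for $\chi\le\Delta$ and $\lambda\ge1$.

| Step | Decrease |
|---|---|
| Cauchy step | $\Theta(\chi^2/\lambda)$ |
| Truncated CG with $B=\partial^2F$, any budget | $O(\chi^2/\lambda)$ |
| Truncated CG with $B=\partial^2g$, $S\ge2$ | $\Omega(\chi^2\min\{1,\rho^S/\lambda\})$ |
| Any deterministic method with $S$ queries | $O(\chi^2\rho^S/\lambda)$ |

We next bound the total work. Call $w$ *$\epsilon$-stationary* if $\delta(w)\le\epsilon$ and $\chi(\bar w)\le\epsilon$.

**Theorem 4.2.** *Let Assumption 3.3 hold, and suppose $F^*=\inf_{\mathcal M}F$ is finite. There are $K_0$ and $\Gamma_0$, depending only on $\sigma,\Lambda,L$, with the following property. Let $K\ge K_0$ and $\Gamma\ge\Gamma_0$, and let $h_0$ be sufficiently small in terms of $\sigma,\Lambda,L,r_0,\Gamma$. Put $G=F(w_0)-F^*+1$, and let $0<\epsilon\le h_0$.*

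1. *Algorithm 2 reaches an $\epsilon$-stationary point within $O(G\epsilon^{-2})$ iterations and $O(G\epsilon^{-2}\log(1/\epsilon))$ CG steps.*
2. *Suppose also that, for some $\alpha>0$,*
$$\chi(z)^2\ge2\alpha\,(F(z)-F^*)\quad\text{for all }z\in\mathcal M\text{ with }F(z)\le F(w_0)+1.\tag{5}$$
*Then $O(G+\log^2(1/\epsilon))$ iterations and $O(G+\log^3(1/\epsilon))$ CG steps suffice.*

*The implied constants depend only on $\sigma,\Lambda,L,\Gamma,h_0$ and, in part 2, on $\alpha$.*

The exponent in part 1 cannot be improved, even for single-level problems [19].

A product with $\partial^2f^*$ may itself require a linear solve. In the strongly convex case of Appendix E, one can replace $(\partial^2_{yy}f)^{-1}$ by a Chebyshev approximation of degree $O(\log(2+\lambda))$. The resulting $B$ is symmetric and within distance $L$ of $\partial^2g$, so Theorems 3.4 and 4.2 still apply. Counting products with $\partial^2f$ then adds one logarithmic factor, and storage remains $O(m+n)$.

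## 5 Conclusion and Discussion

On any symmetric matrix, truncated CG achieves half of what the best Krylov step achieves on the positive part of that matrix. For BLO under Assumption 3.3 and without UL constraints, this reduces the CG budget of a barrier step to $\log_\rho\lambda+O(1)$, which is optimal in the deterministic product model.

Several questions remain. We have not analyzed rounding errors or inexact LL minimization. With UL constraints we bound only the cost of one subproblem, and we have not shown that the factor $\kappa+1$ is necessary. Finally, Theorem 4.1 does not cover randomized methods or preconditioners that read matrix entries.

## Appendix

Appendix A collects facts on CG and polynomials. Appendices B and C prove the results of Sections 3 and 4, using the geometric lemmas in Appendix D. Appendix E checks the assumption on examples.

## A Technical Lemmas on CG and Polynomials

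Suppose Algorithm 1 reaches step $k$ with $r_k\ne0$. The standard CG identities [9, Chapter 5] need only that the earlier curvatures $p_i^TBp_i$ be nonzero, so they hold here. Both $r_0,\dots,r_k$ and $p_0,\dots,p_k$ are bases of $\mathcal K_{k+1}(B,b)$. Moreover, for $i,j\le k$,

$$r_i=b-Bs_i,\qquad r_i^Tr_j=p_i^TBp_j=0\ \ (i\ne j),\qquad r_i^Tp_j=\begin{cases}\|r_j\|^2,&i\le j,\\0,&i>j.\end{cases}\tag{6}$$

**Lemma A.1.** *The output of Algorithm 1 satisfies*

$$D(s)\ge\tfrac12b^Ts\ge\tfrac12s^TBs,\qquad D(s)\ge\tfrac12\|b\|\min\{\Delta,\|b\|/\|B\|\}.$$

*If $\|s\|<\Delta$, then $s$ maximizes $D$ over all of $\mathcal K_S(B,b)$.*

*Proof.* We have $s=\sum_i\xi_ip_i$, where $\xi_i\ge0$ and $\xi_i\,p_i^TBp_i\le\|r_i\|^2=b^Tp_i$. Conjugacy gives $s^TBs\le b^Ts$, which is equivalent to each of the first two inequalities. The first step is the Cauchy point and later steps increase $D$, which gives the third.

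If $\|s\|<\Delta$, the directions used span $\mathcal K_S(B,b)$, since a zero residual makes their span invariant. The matrix $B$ is positive definite on this span, and the final residual is orthogonal to it. □

**Lemma A.2.** *Let $\omega\ge0$ and $\theta_1,\dots,\theta_N\ge0$, with all $\theta_i+\omega>0$. The polynomial*

$$q(t)=\sum_{i=1}^N\frac1{\theta_i+\omega}\prod_{l<i}\frac{\theta_l-t}{\theta_l+\omega}$$

*has degree less than $N$ and satisfies*

$$1-(t+\omega)q(t)=\prod_{l=1}^N\frac{\theta_l-t}{\theta_l+\omega},\qquad q(t)\ge q(0)\ \text{ for }t\le0.$$

*Proof.* The identity telescopes, because $\frac{t+\omega}{\theta_i+\omega}=1-\frac{\theta_i-t}{\theta_i+\omega}$. On $(-\infty,0]$, every factor in the definition of $q$ is nonnegative and nonincreasing. □

We also use the Chebyshev polynomial of degree $j$ for an interval $[\ell,u]\subset(0,\infty)$, normalized to equal $1$ at $0$. Its roots lie in $[\ell,u]$. Its absolute value is at most $1$ on $[0,u]$, and at most $2\rho(u/\ell)^{-j}$ on $[\ell,u]$.

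## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

The case $b=0$ is trivial, so assume $b\ne0$.

**Boundary case.** Suppose $s=s_k+\xi p_k$ with $\|s\|=\Delta$. We prove that $v_0\le b^Ts$. By Lemma A.1, this implies both parts of the theorem.

*Step 1: a convex model with the same moments.* Let $V=\operatorname{span}\{p_0,\dots,p_k\}$. Define a symmetric operator $A$ on $V$ by

$$p_k^TAp_k=0,\qquad p_i^TAp_j=p_i^TBp_j\quad\text{for }(i,j)\ne(k,k).$$

By (6), $A$ is positive semidefinite with kernel spanned by $p_k$. Write its eigenvalues as $0,\theta_1,\dots,\theta_k$.

For $i<k$, the vectors $Ap_i$ and $Bp_i$ lie in $V$ and have the same inner product with every $p_j$, so they are equal. Hence $A^jb=B^jb$ for $j\le k$. It follows that

$$b^Tq(A)b=b^Tq(B)b\quad\text{whenever }\deg q\le2k.\tag{7}$$

*Step 2: comparison of resolvents.* Fix $\omega>0$. Apply Lemma A.2 to the $2k+1$ nodes $0,\theta_1,\theta_1,\dots,\theta_k,\theta_k$. Then $q(A)=(A+\omega I)^{-1}$.

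For $t\ge0$, the product in Lemma A.2 is $-t/\omega$ times a square, so $q(t)\ge1/(t+\omega)$. For $t\le0$, we have $q(t)\ge q(0)=1/\omega$. Therefore

$$q(t)\ge\frac1{\max\{t,0\}+\omega}\quad\text{for every real }t.$$

Together with (7), this gives

$$b^T(B_0+\omega I)^{-1}b\le b^T(A+\omega I)^{-1}b.\tag{8}$$

Since $b^Tp_k=\|r_k\|^2>0$, the norm of $\bar d=(A+\omega I)^{-1}b$ tends to infinity as $\omega\downarrow0$. It tends to zero as $\omega\to\infty$. Choose $\omega$ so that $\|\bar d\|=\Delta$. For every $\|d\|\le\Delta$, inequality (8) yields

$$D_0(d)\le\tfrac12b^T(B_0+\omega I)^{-1}b+\tfrac\omega2\Delta^2\le\tfrac12b^T\bar d+\tfrac\omega2\Delta^2=b^T\bar d-\tfrac12\bar d^TA\bar d.\tag{9}$$

*Step 3: the convex estimate.* This is the case treated by Yuan [8], and we include the argument for completeness. By (6), for $i\le k$,

$$r_i^Ts_i=0,\qquad b^Ts_i\ge0,\qquad r_i^Ts=b^T(s-s_i)>0.$$

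The vectors $s$ and $\bar d$ have equal norms, and the $r_i$ form an orthogonal basis of $V$. So there is an index $i$ with $r_i^T\bar d\le r_i^Ts$.

The concave function $d\mapsto b^Td-\frac12d^TAd$ has value $\frac12b^Ts_i$ and gradient $r_i$ at $s_i$. Thus

$$b^T\bar d-\tfrac12\bar d^TA\bar d\le\tfrac12b^Ts_i+r_i^T\bar d\le\tfrac12b^Ts_i+b^T(s-s_i)\le b^Ts.$$

With (9), this proves $v_0\le b^Ts$.

**Interior case.** Suppose $\|s\|<\Delta$. Let $T$ be the compression of $B_0$ to $\mathcal K_S(B_0,b)$, and let $d$ attain the maximum in part 1. Then $(T+\omega I)d=b$ for some $\omega\ge0$. If $\omega=0$, the range of $T$ contains $b,Tb,\dots$, so $T$ is invertible. In either case Lemma A.2 applies with the eigenvalues of $T$ as nodes. It gives $d=q(T)b=q(B_0)b$, with $\deg q<S$.

Compare $D(q(B)b)$ with $D_0(q(B_0)b)$ in an eigenbasis of $B$. Eigenvalues $t\ge0$ contribute equally to both. For $t<0$, the coefficients of the squared component of $b$ satisfy

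$$q(t)-\tfrac12t\,q(t)^2\ge q(0).$$

By Lemma A.1, $D(s)\ge D(q(B)b)\ge D_0(d)$. This proves part 1.

If the residual is zero, the output is the same for every larger budget. For large $S$, the space $\mathcal K_S(B_0,b)$ is invariant under $B_0$, so orthogonal projection onto it does not decrease $D_0$. Hence $D(s)\ge v_0$. □

### B.2 Proof of Corollary 3.2

If $\|s\|=\Delta$, then $D(s)\ge v_0/2\ge v_\nu/2$ by Theorem 3.1. So suppose $\|s\|<\Delta$. It suffices to find a polynomial $\pi$ of degree at most $S$, with $\pi(0)=1$, such that

$$\frac{1-\pi(t)^2}t\ge\frac1{2\max\{t,\nu\}}\tag{10}$$

at every eigenvalue $t$ of $B$. At $t=0$ the left side is defined by continuity. Indeed, $q=(1-\pi)/t$ satisfies $q-\frac12tq^2=(1-\pi^2)/(2t)$, so Lemma A.1 gives

$$D(s)\ge D(q(B)b)\ge\tfrac14b^TB_\nu^{-1}b\ge\tfrac12v_\nu.$$

If $\nu\ge u$, take $\pi(t)=(1-t/\nu)\prod_l(1-t/t_l)$, where $t_l$ runs over the eigenvalues above $\nu$. This has degree at most $r+2$ and satisfies (10).

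Now let $\nu<u$. Call the eigenvalues in $(i^2\nu,\ell)\cup(u,\infty)$ exceptional, and denote them by $t_l$. Let $\pi_1$ be the normalized Chebyshev polynomial of degree $i$ for $[\nu,i^2\nu]$, with $\pi_1=1-t/\nu$ if $i=1$. On that interval,

$$|\pi_1|\le2\Big(\frac{i-1}{i+1}\Big)^i<\frac12.$$

Let $\pi_2$ be the normalized Chebyshev polynomial of degree $j$ for $[\ell,u]$, and set

$$\pi(t)=\pi_1(t)\,\pi_2(t)^{i+r}\prod_l(1-t/t_l).$$

The degree is at most $i+(i+r)j+2r+1\le S$. We check (10) in three cases.

- **$t\le\nu$.** On this half-line $\pi_1$ is nonnegative and convex. So $\pi_1\le1-t/(2\nu)$ on $[0,\nu]$, and the reverse inequality holds for $t\le0$. The other factors have modulus at most $1$ on $[0,\nu]$ and at least $1$ for $t\le0$. This gives (10).
- **$\nu<t\le\min\{i^2\nu,u\}$.** Here $|\pi|\le|\pi_1|<1/2$.
- **$t>\nu$ and $t\in[\ell,u]$.** The linear factors of $\pi_1$, and those with $t_l<\ell$, number at most $i+r$. Each has modulus at most $u/\nu$. The factors with $t_l>u$ have modulus at most $1$. Hence $|\pi|\le(2\rho(u/\ell)^{-j}u/\nu)^{i+r}\le2/3$.

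Every remaining eigenvalue is exceptional, and so is a root of $\pi$. □

### B.3 Proof of Theorem 3.4

Put $e=w-\bar w$, $M=\partial^2c_0(\bar w)$ and $z=\partial c_0(w)$. By (2), $B=H+E+P$, where

$$H=\lambda M+\frac{\lambda^2}\tau zz^T,\qquad\|E\|\le2L+LR+R,\qquad P\succeq0,\quad\operatorname{rank}P\le\kappa.$$

**The spectrum.** For $v\in\ker M$ define

$$Jv=v-\frac{z^Tv}{z^Te}\,e,$$

with $Jv=v$ if $e=0$. Lemma D.1 gives $e\perp v$, $\ |z^Tv|\le\frac L2\|e\|^2\|v\|$ and $z^Te\ge\frac\sigma2\|e\|^2$. Consequently,

$$z^TJv=0,\qquad\|Jv-v\|\le\frac L\sigma\|e\|\|v\|\le\|v\|,\qquad\|v\|\le\|Jv\|\le2\|v\|.\tag{11}$$

Thus $(Jv)^THJv\le\lambda\Lambda\|Jv-v\|^2\le(\Lambda RL/\sigma)\|Jv\|^2$. Set

$$a=2L+LR+R+\Lambda RL/\sigma,\qquad\ell=\lambda\sigma-a,\qquad u=\lambda\Lambda+a.$$

By the min-max principle, $H+E$ has at least $\dim\ker M$ eigenvalues at most $a$, and at least $\operatorname{rank}M$ eigenvalues at least $\ell$. It has at most one eigenvalue above $u$. Adding $P$, we find that $B$ has at most $\kappa$ eigenvalues in $(a,\ell)$ and at most $\kappa+1$ above $u$. Also $B\succeq-aI$.

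Below, the implied constants depend only on $\sigma,\Lambda,L,R$. Let $\lambda_*=\max\{1,3a/\sigma\}$.

**Part 1.** We apply Corollary 3.2 with $i=1$ and $r=\kappa$. If $\lambda\le\lambda_*$, replace $\ell$ by $u/2$, and take $j=0$ and $\nu=3u=O(1)$.

If $\lambda>\lambda_*$, take

$$j=\min\Big\{\Big\lfloor\frac S{\kappa+1}\Big\rfloor-2,\ \lceil\log_\rho\lambda\rceil\Big\},\qquad\nu=\max\{a,\ 3u\,\rho(u/\ell)^{-j}\}.$$

We have $\Lambda/\sigma\le u/\ell\le\Lambda/\sigma+O(1/\lambda)$, and $\ln\rho(\cdot)$ is Lipschitz on $[\Lambda/\sigma,\infty)$. Since $j=O(\lambda)$, it follows that $\rho(u/\ell)^{-j}=O(\rho^{-j})$.

In both cases $a\le\nu\le\omega_S$, provided $C$ is large enough. Hence $B_\nu\preceq B+(\nu+a)I\preceq B+2\omega_SI$, and the corollary gives part 1.

**Part 2.** We may assume $\hat\chi>0$. Let $v=-\Pi\partial F(\bar w)/\chi(\bar w)$. Since $\kappa=0$, (11) gives

$$b^TJv=-\partial F(w)^TJv\ge\chi(\bar w)-(L+L^2/\sigma)\|e\|\ge\hat\chi.$$

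For $t\ge 0$ and $d=tJv/\|Jv\|$, we have $b^Td\ge t\hat\chi/2$ and $d^TBd\le at^2\le\omega_St^2$. With $t=\min\{\Delta,\hat\chi/(6\omega_S)\}$, this yields $D(d)-\omega_St^2\ge t\hat\chi/4$. Part 1 now gives (3).

**Part 3.** If $\lambda>\lambda_*$, then $u/\ell\le2\Lambda/\sigma$, and we take $i=\lceil\sqrt{a/\nu}\,\rceil$. Otherwise, replace $\ell$ by $u/2$ and take $i=\lceil\sqrt{u/\nu}\,\rceil$. In both cases Corollary 3.2 applies with $r=\kappa$, $i=O(\nu^{-1/2})$ and $j=O(\ln\frac{2+\lambda}\nu)$. The last inequality in part 3 follows from $B_\nu\preceq B_0+\nu I$. □

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**The matrix.** Let $N=\lceil(S+1)/2\rceil$, $\alpha=(\Lambda+\sigma)/2$ and $\gamma=(\Lambda-\sigma)/4$. Then $\alpha=\gamma(\rho+\rho^{-1})$. Define a tridiagonal matrix $T$, indexed by $-N,\dots,N$, with off-diagonal entries $-\gamma$ and diagonal entries

$$T_{00}=2\gamma/\rho,\qquad T_{NN}=T_{-N,-N}=\alpha-\gamma/\rho,\qquad T_{ii}=\alpha\ \text{ otherwise}.$$

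The vector $\zeta_i=\rho^{-|i|}$ satisfies $T\zeta=0$. By Gershgorin's theorem, $T\preceq\Lambda I$, and the submatrix with index $0$ deleted has eigenvalues at least $\sigma$. Therefore

$$\xi^TT\xi\ge\sigma\|\xi-\xi_0\zeta\|^2\quad\text{for all }\xi.\tag{12}$$

**The problem.** We will choose orthonormal vectors $u_{-N},\dots,u_N$, with $u_0$ in the $x$-space and all others in the $y$-space. Let $M$ act as $T$ on their span, as $\sigma I$ on the rest of the $y$-space, and as zero on the rest of the $x$-space. With $\eta=\min\{1,\Delta\}$, set

$$f(w)=\tfrac12w^TMw,\qquad F(w)=-\eta\,u_{-N}^Tw.$$

Then $f$ is $\sigma$-strongly convex in $y$, $f^*=0$ and $\mathcal M=\ker M$. Assumption 3.3 holds by (12). At the origin,

$$b=\eta u_{-N},\qquad B=\lambda M,\qquad\chi(0)=\eta\rho^{-N}/\|\zeta\|\le\Delta.$$

**The oracle.** Fix $u_{-N}$ first. After the $t$-th query is submitted, choose $u_{-N+t}$ in its prescribed block, orthogonal to the earlier $u_i$ and to all queries so far. After the algorithm returns $d$, choose the remaining vectors orthogonal to $d$ as well. The dimensions are large enough for these choices.

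The $t$-th query is orthogonal to $u_i$ for all $i\ge-N+t$. Since $T$ is tridiagonal, its answer depends only on vectors already chosen. So all answers are consistent with the final problem. As $S<2N$, we have $u_N^Td=0$.

**The decrease.** Let $\xi_i=u_i^Td$ and $e=\xi-\xi_0\zeta$. Since $\xi_N=0$ and $\zeta_N=\zeta_{-N}$, we have $\xi_{-N}=e_{-N}-e_N\le\sqrt2\|e\|$. By (12),

$$D(d)\le\sqrt2\,\eta\|e\|-\frac{\lambda\sigma}2\|e\|^2\le\frac{\eta^2}{\lambda\sigma}=\frac{\chi(0)^2\|\zeta\|^2\rho^{2N}}{\lambda\sigma}.$$

Here $\|\zeta\|^2\le(\rho^2+1)/(\rho^2-1)$ and $2N\le S+2$, which gives the bound on $D(d)$. Finally, $-\ln(1-t)\ge t$ gives $g(0)-g(d)\le D(d)$. □

### C.2 Proof of Theorem 4.2

Choose $Q\ge\max\{1,8\Lambda^2/\sigma\}$ such that $\frac\sigma4\sqrt{Q/\Lambda}\ge6\Lambda+9L$, and put $R_1=\sqrt{2Q/\sigma}+1$. We will maintain the invariant

$$w\in U,\qquad c_0(w)\le Qh^2.\tag{13}$$

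It holds initially and implies $\delta(w)\le(R_1-1)h$. We require

$$K\ge128\Lambda Q/\sigma,\qquad h_0\le\min\{1/2,\ \Lambda/(2L),\ r_0/(3R_1)\},$$

and impose a few further bounds below. The constants $C_1,\dots,C_4$ and $c_2$, and the implied constants in Steps 1–3, depend only on $\sigma,\Lambda,L$.

**Step 1: model accuracy.** Suppose (13) holds. By Lemma D.1, $\|\partial c_0\|^2\le8\Lambda^2c_0/\sigma$ on $U$. Hence $\sqrt{c_0}$ is $\frac12\sqrt Q$-Lipschitz on segments in $U$.

The ball $\|w'-w\|\le h$ lies in $U$, and on it $c_0\le4Qh^2\le\mu/2$. On this ball we therefore have

$$1\le h\lambda\le1+8Q/K\le2,\qquad\lambda^2/\tau\le4/(Kh^3).\tag{14}$$

From (2), (14) and $\|\partial^2c_0\|\le2\Lambda$, we obtain

$$\|B\|\le2L+\frac{4\Lambda}h+\frac{128\Lambda^2Q}{\sigma Kh}\le\frac{6\Lambda}h.\tag{15}$$

Let $M=\partial^2c_0(\bar w)$ and $Z=s^TMs/h$. For $w'$ in the ball, $\partial^2c_0(w')=M+O(h)$ and $\partial c_0(w')=M(w'-\bar w)+O(h^2)$. Hence

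$$(\partial c_0(w')^Ts)^2\le2\Lambda R_1^2h^2\,s^TMs+O(h^6).$$

By (2) and (14), there is a constant $C_1$ such that

$$|s^T\partial^2g(w')s-Z|\le(C_1/K)Z+C_1h^2,$$

and the same bound holds with $B$ in place of $\partial^2g(w')$. Require $K\ge8C_1$.

Write $\mathcal A=g(w)-g(w+s)$ for the actual decrease. Taylor's formula gives $\mathcal A\ge D(s)-Z/8-C_1h^2$. Lemma A.1 gives $\frac78Z\le2D(s)+C_1h^2$. Thus

$$\mathcal A\ge\tfrac12D(s)-2C_1h^2.\tag{16}$$

**Step 2: the invariant.** Suppose first that $c_0(w)\ge Qh^2/4$. By Lemma D.1,

$$\|b\|\ge\frac\sigma{2h}\sqrt{c_0(w)/\Lambda}-L\ge6\Lambda+8L.$$

The Cauchy bound and (15) give $D(s)\ge4Lh$. Require $h_0\le L/\max\{2C_1,\Gamma\}$. Then (16) yields $\mathcal A\ge Lh\ge\Gamma h^2$, so the step is accepted. Since $F$ decreases by at most $Lh$, the barrier term does not increase, and neither does $c_0$.

Suppose instead that $c_0(w)<Qh^2/4$. If the step is accepted, the Lipschitz bound on $\sqrt{c_0}$ gives $c_0(w+s)\le Qh^2$. If it is rejected, then $c_0(w)\le Q(h/2)^2$. So (13) is preserved in every case.

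**Step 3: progress.** Theorem 3.4 applies with $R=2R_1$. The choice of $S$ gives $\lambda\rho^{-S}\le2$, so $\omega_S=O(1)$. By (3),

$$D(s)\ge\tfrac18h\hat\chi-\tfrac34\omega_Sh^2\ge\tfrac18h\,\chi(\bar w)-O(h^2).$$

Also $\|b\|\le L+4\Lambda R_1$, so the Cauchy bound and (15) give $D(s)=\Omega(h\|b\|^2)$. Combining these two estimates with (16), we find $c_2,C_2>0$ such that

$$\mathcal A\ge c_2h\big(\chi(\bar w)+\|b\|^2\big)-C_2h^2.\tag{17}$$

In particular, at every rejected step,

$$\delta(w)\le R_1h,\qquad\chi(\bar w)\le(\Gamma+C_2)h/c_2.\tag{18}$$

**Step 4: part 1.** Call the iterations with $h=h_k:=2^{-k}h_0$ stage $k$. Under (13), $|g(w)-F(\bar w)|\le C_3h$ for a constant $C_3$. So after $t$ accepted steps of stage $k$, the value $F(\bar w)$ exceeds its value at the start of the stage by at most $2C_3h_k-t\Gamma h_k^2$.

Require $4C_3h_0\le1$. Summing over stages shows that every iterate satisfies $F(\bar w)\le F(w_0)+1$. It also shows that the numbers $n_k$ of accepted steps satisfy

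$$\Gamma\sum_kn_kh_k^2\le G.\tag{19}$$

Hence every stage ends. By (18), the last point of some stage with $h_k=\Theta(\epsilon)$ is $\epsilon$-stationary. By (19), it is reached within $O(G\epsilon^{-2})$ iterations. Each uses $O(\log(1/\epsilon))$ CG steps.

**Step 5: part 2.** Stage $0$ has $O(G)$ iterations. We show that every later stage has $O(\log(1/h))$ iterations, which proves the claim. Let $C_4$ and $\beta$ be as in Lemma D.2, and set $\Gamma_0=2(C_2+C_4)$.

Number the points of the stage $w^0,w^1,\dots$, and define

$$E_t=F(\bar w^t)-F^*,\qquad N_t=g(w^t)-F(\bar w^t)-\beta(\bar w^t)+C_4h^2,\qquad\Psi_t=E_t+N_t.$$

By Lemma D.2, $0\le N_t\le h\|\partial g(w^t)\|^2/\sigma+2C_4h^2$.

The previous stage ended with a rejection, so $\chi(\bar w^0)=O(h)$ by (18). Lemma D.2 then gives $\chi(\bar w^t)=O((1+t)h)$. By (5),

$$E_t=O((1+t)^2h^2),\qquad\Psi_0=O(h).\tag{20}$$

At an accepted step, Lemma D.2 gives $\Psi_t-\Psi_{t+1}\ge\mathcal A-C_4h^2\ge\mathcal A/2$. Add (17) to $\mathcal A\ge\Gamma h^2$, and use (5) and the upper bound on $N_t$. This yields, for a constant $c\in(0,1)$,

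$$\Psi_t-\Psi_{t+1}\ge c\big(N_t+h\sqrt{E_t}+h^2\big).\tag{21}$$

We use (21) in two ways. First, it implies $\Psi_{t+1}\le(1-c)\Psi_t+cE_t$. If the stage lasts until $t_1=\lceil c^{-1}\ln(1/h)\rceil$, then (20) gives $\Psi_{t_1}=O(t_1^2h^2)$.

Second, $N_t+h^2\ge h\sqrt{N_t}$, so (21) implies $\Psi_t-\Psi_{t+1}\ge ch\sqrt{\Psi_t}$. It also forces $\Psi_t>0$ at an accepted step. Each accepted step therefore lowers $\sqrt{\Psi_t}$ by at least $ch/2$. Since $\Psi_t\ge0$, at most $O(t_1)$ further steps are accepted. □

## D Affiliated Lemmas

The spectral statement in the next lemma is part of the known equivalence between quadratic growth and the Morse–Bott property [20]. We give a direct proof.

**Lemma D.1.** *Let Assumption 3.3 hold. For $w\in U$, put $e=w-\bar w$ and $M=\partial^2c_0(\bar w)$. Then the spectrum of $M$ lies in $\{0\}\cup[\sigma,\Lambda]$, and $e\perp\ker M$. Moreover,*

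$$\|\partial c_0(w)-Me\|\le\tfrac L2\|e\|^2,\qquad|c_0(w)-\tfrac12e^TMe|\le\tfrac L6\|e\|^3,$$

$$e^T\partial c_0(w)\ge\tfrac\sigma2\|e\|^2,\qquad\|\partial c_0(w)\|\le2\Lambda\|e\|,\qquad c_0(w)\le\Lambda\|e\|^2.$$

*Proof.* Points of $\mathcal M$ minimize $c_0$, so $\partial c_0=0$ on $\mathcal M$ and $M\succeq0$. For a unit vector $v$ and small $t$, let $z_t$ be a point of $\mathcal M$ nearest to $\bar w+tv$. Then $\|z_t-\bar w\|\le2|t|$.

Suppose $Mv=\theta v$ with $\theta>0$. From $0=\partial c_0(z_t)=M(z_t-\bar w)+O(t^2)$ we obtain $v^T(z_t-\bar w)=O(t^2)$. Hence $\delta(\bar w+tv)\ge|t|-O(t^2)$. Since $c_0(\bar w+tv)=\theta t^2/2+O(|t|^3)$, quadratic growth gives $\theta\ge\sigma$.

Suppose $Mv=0$. Then $c_0(\bar w+tv)=O(|t|^3)$, so $z_t=\bar w+tv+o(t)$. The inequality $\|w-z_t\|\ge\|e\|$, for both signs of $t$, gives $e^Tv=0$.

The first two estimates are Taylor's formula. The others follow from them, using $e^TMe\ge\sigma\|e\|^2$ and $L\|e\|\le\sigma$. □

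**Lemma D.2.** *Fix $h\le h_0$, with $Q,K,h_0$ as at the start of Appendix C.2. There are a function $\beta:\mathcal M\to\mathbb R$ and a constant $C_4=C_4(\sigma,\Lambda,L)$ with the following property. If $w$ and $w'$ satisfy (13) and $\|w-w'\|\le h$, then*

$$|\chi(\bar w)-\chi(\bar w')|\le C_4h,\qquad|\beta(\bar w)-\beta(\bar w')|\le C_4h^2,$$

$$-C_4h^2\le g(w)-F(\bar w)-\beta(\bar w)\le\frac h\sigma\|\partial g(w)\|^2+C_4h^2.$$

*Proof.* With $M=\partial^2c_0(\bar w)$, define on the range of $M$

$$\psi(v)=\partial F(\bar w)^Tv-\tau\ln\Big(1-\frac{v^TMv}{2\mu}\Big),\qquad\beta(\bar w)=\min\psi.$$

The function $\psi$ is $(\sigma/h)$-strongly convex on its domain. By Lemma D.1, $e=w-\bar w$ lies in the range of $M$, and $\frac12e^TMe\le\frac43c_0(w)\le\mu/2$.

On $[0,\mu/2]$, the function $t\mapsto-\tau\ln(1-t/\mu)$ has first derivative at most $2/h$ and second derivative at most $4/(Kh^3)$. The Taylor estimates of Lemma D.1 therefore give

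$$g(w)=F(\bar w)+\psi(e)+O(h^2),\qquad\partial\psi(e)=(I-\Pi)\partial g(w)+O(h).$$

The last claim now follows from $0\le\psi(e)-\min\psi\le\frac h{2\sigma}\|\partial\psi(e)\|^2$.

For the first two claims, note that $\|\bar w-\bar w'\|\le2R_1h<r_0$, so the segment joining these points lies in $U$. Let primes denote the objects at $\bar w'$. Then $M-M'=O(h)$ and $\partial F(\bar w)-\partial F(\bar w')=O(h)$. Wedin's identity [21] reads

$$M^\dagger-M'^\dagger=M^\dagger(M'-M)M'^\dagger+(M^\dagger)^2(M-M')\Pi'+\Pi(M-M')(M'^\dagger)^2.$$

Both pseudo-inverses have norm at most $1/\sigma$, so $M^\dagger-M'^\dagger=O(h)$. Since $\Pi=I-MM^\dagger$, the claim for $\chi$ follows. The quantity $\gamma^2=\partial F(\bar w)^TM^\dagger\partial F(\bar w)$ likewise changes by $O(h)$.

Take $\gamma\geq 0$. Minimizing $\psi$ first over the sets $v^TMv=t^2$ gives

$$\beta=\min_{0\le t<\sqrt{2\mu}}\Big\{-\gamma t-\tau\ln\Big(1-\frac{t^2}{2\mu}\Big)\Big\}.$$

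The minimizer satisfies $t=h\gamma(1-t^2/(2\mu))\le h\gamma$, and $d\beta/d\gamma=-t$. Hence $|\beta(\bar w)-\beta(\bar w')|\le\frac h2|\gamma^2-\gamma'^2|=O(h^2)$. □

## E Validation of the Assumption on Examples

We check the conditions on $c_0$. In each example, $F$ may be any twice continuously differentiable function whose first and second derivatives are bounded on $U$.

**Strongly convex lower level.** Let $f$ be $C^3$, with bounded second and third derivatives and $\partial^2_{yy}f\succeq\sigma I$. By the implicit function theorem, the LL solution $z^*(x)$ has bounded first and second derivatives. So does $\partial f^*(x)=\partial_xf(x,z^*(x))$. Hence $c_0$ has bounded second and third derivatives, and

$$c_0(w)\ge\tfrac\sigma2\|y-z^*(x)\|^2\ge\tfrac\sigma2\delta(w)^2.$$

On $\mathcal M$, both $\partial^2c_0$ and the Jacobian of $\partial_yf$ have kernel $\{(\xi,\partial z^*\xi):\xi\in\mathbb R^m\}$. Thus $\chi$ is the least KKT residual for the constraint $\partial_yf=0$. For $\phi(x)=F(x,z^*(x))$, we also obtain

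$$\chi\le\|\partial\phi\|\le(1+\|\partial z^*\|^2)^{1/2}\chi.$$

**The lower level of the toy example in [1].** For $f=\sin(x+y)$, the set $\mathcal M$ is a union of parallel lines. We have $c_0=1-\cos(\sqrt2\,\delta)$, where $\sqrt2\,\delta\le\pi$. The conditions hold with $\sigma=8/\pi^2$ and $\Lambda=2$.

**Underdetermined least squares.** Let $f=\frac12\|Ay-a(x)\|^2$, where $A$ has full row rank and the map $a$ has bounded derivatives of orders one to three. Then $f^*=0$, and quadratic growth holds with $\sigma=\lambda_{\min}(AA^T)$. The residual $Ay-a(x)$ is bounded on $U$, so the second and third derivatives of $c_0$ are bounded there. If $A$ has more columns than rows, the LL Hessian is singular and no LL solution is isolated.
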